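# Residual-Greedy Sparse Reconstruction Can Lose a Logarithmic Factor to Absorption and a Polynomial Factor to Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Laptev et al. (2026) explain failures of sparse autoencoders through a population model in which directions are selected one at a time by a thresholded utility and subtracted from the residual. We determine how far this model can fall short of the $K$-slot nonnegative $\ell_1$ objective. Performance is measured by gain, the loss removed relative to the zero code. Suppose a $K$-slot competitor has code energy at most $\kappa$ times its reconstruction energy. For $1\le\kappa\le K^{0.01}$, the worst-case ratio of its gain to that of $n$ greedy slots is $\Theta(\kappa K/n+\log K)$. The upper bound holds for every $\kappa$ and every square-integrable population. Refitting the codes after each step removes the logarithm but not the first term. The logarithm is attained on singleton-only data whose unique optimal dictionary is the teacher. Without a bound on $\kappa$ the gap can be polynomial: a $K$-slot ReLU autoencoder can remove a $1-o(1)$ fraction of the loss while every residual path with $K^{1.05}$ slots removes an $o(1)$ fraction. In contrast, any two greedy paths of equal length on the same population have gains within a factor of 18.

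## 1. Introduction

Sparse autoencoders (SAEs) search for the features of a neural network by fitting a dictionary together with a sparse nonnegative code (Bricken et al., 2023; Cunningham et al., 2023). The learned features can absorb one another (Chanin et al., 2024) and can change with the random seed (Paulo & Belrose, 2025).

Laptev et al. (2026) trace such failures to the population objective. Their tool is the one-slot utility

$$\mathcal U_\lambda(v;R)=\tfrac12\,\mathbb E\big[(\langle v,R\rangle-\lambda)_+^2\big].$$

They locate its maximizers, and they model sequential effects by subtracting a selected slot and maximizing again. An SAE, however, optimizes $K$ slots jointly. Their general link between the two settings is a marginal insertion bound (their Proposition D.3), which says that a new slot is worth at least its utility.

We ask how far that link can be strengthened. With signed codes and no penalty it is exact, because selecting one principal component at a time is optimal. With the sparsity threshold, the worst case is

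$$\frac{\text{gain of }K\text{ joint slots}}{\text{gain of }n\text{ greedy slots}}\;\asymp\;\underbrace{\frac{\kappa K}{n}}_{\text{cancellation}}+\underbrace{\log K}_{\text{absorption}}\qquad(1\le\kappa\le K^{0.01}),$$

where $\kappa$ bounds how strongly the joint slots cancel one another.

We prove the following.

- Greedy paths satisfy the upper bound above for every $\kappa$, assuming only finite second moments.
- The logarithm is necessary even when every sample contains exactly one teacher feature. In our example, every direction selected with positive utility can be made nearly orthogonal to every teacher.
- The cancellation term is necessary for $\kappa\le K^{0.01}$, even if codes are refitted. With $\kappa$ unrestricted, $8^N$ slots can gain $9^N$ times as much as the best single slot.
- Tie-breaking changes the gain of a greedy path by at most an absolute constant factor.

Section 2 fixes definitions, and Section 3 states the main theorem. Sections 4 and 5 give the two lower-bound constructions. Section 6 compares different paths on one population. All proofs are in the appendix.

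## 2. Residual-path model setup

Let $x\in\mathbb R^d$ satisfy $\mathbb E\|x\|^2<\infty$, and let $\lambda>0$. Write $\mathcal U^\star(R):=\max_{\|v\|=1}\mathcal U_\lambda(v;R)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

All our examples have $\lambda=1$ and are positive latent-ray models in the sense of Laptev et al.: $x=\sum_i\alpha_iw_i$, with fixed teacher directions $w_i$ and random $\alpha_i\ge0$.

**Definition 2.1 (Competitor).** A *$K$-slot competitor* is a matrix $D$ with at most $K$ unit columns, together with a square-integrable code $z=z(x)\ge0$ such that $\mathbb E\|Dz\|^2>0$. Its *gain* and *cancellation index* are

$$\mathcal G(D,z):=\tfrac12\mathbb E\|x\|^2-\mathbb E\big[\tfrac12\|x-Dz\|^2+\lambda\|z\|_1\big],\qquad \kappa(D,z):=\frac{\mathbb E\|z\|_2^2}{\mathbb E\|Dz\|^2}.$$

It is a *one-ReLU SAE* if each $z_k$ is the positive part of an affine function of $x$.

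The index is at most 1 when co-active columns have nonnegative inner products. It is at most $\kappa$ when the Gram matrix of every active set has smallest eigenvalue at least $1/\kappa$.

**Definition 2.2 (Residual path).** A *residual path* is a sequence of unit vectors $v_k$, with

$$R_0=x,\qquad R_k=R_{k-1}-v_k(\langle v_k,R_{k-1}\rangle-\lambda)_+ .$$

Step $k$ lowers the loss by $u_k:=\mathcal U_\lambda(v_k;R_{k-1})$, so the path has gain $G_n:=u_1+\dots+u_n$. For $0<\gamma\le1$, the path is *$\gamma$-greedy* if $u_k\ge\gamma\,\mathcal U^\star(R_{k-1})$ for all $k$. It is *greedy* if $\gamma=1$.

A *refitted path* also chooses $v_k$ to maximize $\mathcal U_\lambda(\cdot\,;R_{k-1})$. It then takes $R_k$ to be the residual of exact nonnegative sparse coding of $x$ on $v_1,\dots,v_k$. Its gain is denoted $\widehat G_n$.

A residual path freezes earlier codes, and a refitted path freezes only earlier directions. Both search the whole sphere at each step.

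## 3. How much of the $K$-slot gain does a greedy path collect?

**Theorem 3.1 (Distribution-free guarantee).** *Let $K\ge2$ and $n\ge1$. Let $(D,z)$ be a $K$-slot competitor with index at most $\kappa\in[1,\infty]$, and put $\bar\kappa=\min\{\kappa,4K\}$. Every greedy path and every refitted path satisfy*

$$\mathcal G(D,z)\le\Big(\frac{2\bar\kappa K}{n}+26\log_2K\Big)G_n,\qquad \mathcal G(D,z)\le\Big(\frac{2\bar\kappa K}{n}+2\Big)\widehat G_n .$$

The difficulty in the first bound is that many small steps can move the residual a long way while gaining little. Such movement can erase the evidence for a good dictionary. We show that after $j$ greedy steps the mean squared movement is $O(G_j\log(j+1))$.

Let $\rho(K,n,\kappa)$ be the least number such that $\mathcal G(D,z)\le\rho\,G_n$ for all dimensions, populations, penalties, greedy paths, and $K$-slot competitors of index at most $\kappa$. Define $\widehat\rho$ likewise for refitted paths.

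**Theorem 3.2 (Worst-case ratio).** *For $K\ge2$, $n\ge1$ and $1\le\kappa\le K^{0.01}$,*

$$\rho(K,n,\kappa)=\Theta\Big(\frac{\kappa K}{n}+\log K\Big),\qquad \widehat\rho(K,n,\kappa)=\Theta\Big(\frac{\kappa K}{n}+1\Big),$$

*with absolute constants. For unrestricted competitors,*

$$c\Big(\frac{K^{\log_89}}{n}+\log K\Big)\le\rho(K,n,\infty)\le C\Big(\frac{K^2}{n}+\log K\Big).$$

*In particular, $\rho(K,n,\infty)=\Theta(\log K)$ whenever $n\ge K^2$.*

Extra slots eventually pay for cancellation. No number of extra slots pays for freezing the codes.

## 4. Can absorption cost a logarithm?

Laptev et al. show that singleton-only data on two orthogonal teachers do not strictly favor merges (Proposition E.2). They also show that one surrogate can suppress the evidence for a teacher (Theorem E.4). When the teachers are coherent, this suppression can repeat at every scale.

**Theorem 4.1 (Absorption cascade).** *Let $\lambda=1$, $L\ge1$, $K=64^L$ and $A>1$. There are distinct unit vectors $w_1,\dots,w_K$ such that, for $x$ uniform on $\{Aw_i\}$:*

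1. *The teacher is the unique optimal $K$-slot dictionary, up to order. Its gain $\frac12(A-1)^2$ is attained by a one-ReLU SAE of index 1 with exact supports.*
2. *Every greedy path selects the same set of fewer than $2K$ directions, after which all utilities are zero. For every $n$,*
$$G_n\le\frac{(A+1)^2}{4L}\cdot\tfrac12(A-1)^2 .$$
3. *If $A^2\le L+1$, each of those directions $v$ satisfies $|\langle v,w_i\rangle|\le3/A$ for every $i$.*

The teachers are the leaves of a tree. A coarse node fires much more often than its descendants, so the path takes the tree one level at a time. When $A=2$, each of the $L$ steps on a sample has size of order $1/L$. Gain is quadratic in step size, so the total is of order $1/L$.

Now take $A=L^{1/4}$ and let $L\to\infty$. The teacher removes a $1-o(1)$ fraction of the loss, the greedy path removes an $o(1)$ fraction, and the cosines in part 3 tend to zero. Both end with residuals of norm 1, so the entire difference is $\ell_1$ cost.

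Sequential absorption therefore need not reflect a preference of the $K$-slot objective. Here that objective recovers every direction and every support.

## 5. Can the one-slot utility miss a good dictionary?

Without a threshold, $K$ slots gain at most $2K\,\mathcal U^\star(x)$. Indeed, their gain is at most half the energy in their span, which is the total utility of a signed orthonormal basis of that span. A threshold breaks this bound.

### 5.1. Eight slots can be worth nine

Take the regular simplex with eight vertices in $\mathbb R^7$, and activate a uniformly random pair. The two active vertices partly cancel, while the fourth moment of the data is the same in every direction. Tensor powers amplify the resulting advantage of joint coding.

**Theorem 5.1 (Polynomial gap).** *Let $\lambda=1$, $N\ge0$, $K=8^N$ and $A>1$. There is a positive latent-ray model with $K$ teachers, $K^{1/3}$ of them active in each sample, such that with $\mathcal E=\frac12\mathbb E\|x\|^2$:*

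1. *A one-ReLU SAE with the teacher directions and exact supports has gain $(1-1/A)^2\mathcal E$.*
2. *The best one-slot utility satisfies $\mathcal U^\star(x)\le A^2\mathcal E/(16\cdot9^N)$. Every residual path, greedy or not, has $G_n\le nA^2\mathcal E/(4\cdot9^N)$.*

At $A=2$, the $8^N$ teacher slots gain at least $9^N\,\mathcal U^\star(x)$. Note that $\log_89>1.056$. Taking $A=N\to\infty$, the SAE removes a $1-o(1)$ fraction of the loss, and residual paths with $K^{1.05}$ slots remove an $o(1)$ fraction.

### 5.2. The linear dependence on cancellation is necessary

A power-law amplitude makes the slots in this construction nearly best possible individually, while preserving their cancellation.

**Proposition 5.2 (Tightness in the index).** *For $K\ge2$ and $1\le\kappa\le K^{0.01}$, there are a positive latent-ray model and a $K$-slot one-ReLU SAE of index at most $\kappa$ with $\mathcal G(D,z)\ge c\,\kappa K\,\mathcal U^\star(x)>0$.*

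### 5.3. Refitting does not remove this term

**Proposition 5.3 (Singleton decoys).** *Let $\lambda=1$ and $n\ge1$, and let $y$ be a positive latent-ray model with $\mathcal U^\star(y)>0$. There is a population that equals $y$ with some probability $\pi>0$, and otherwise is a singleton along one of $n$ new orthonormal directions, with the following property. The first $n$ steps of every greedy or refitted path select exactly the new directions and gain $2n\pi\,\mathcal U^\star(y)$.*

A path can thus recover a true feature at every step and still miss almost all of the gain available at the same width.

## 6. Can a different seed help?

Laptev et al. propose ties and near-ties in the utility as a source of seed dependence (Proposition E.6). In view of Section 4, one might expect a lucky tie-break to improve the gain by a logarithmic factor. This cannot happen.

**Theorem 6.1 (All greedy paths have comparable gain).** *Any two $\gamma$-greedy paths on the same population, with the same $\lambda$, satisfy $G'_n\le(20/\gamma-2)\,G_n$ for every $n$.*

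For exact maximizers the factor is 18. The theorem also shows that the logarithmic loss in Theorem 4.1 persists under approximate maximization with any fixed $\gamma$.

*Table 1. Worst-case multiplicative cost of each mechanism.*

| Mechanism | Cost in gain | Result |
|---|---|---|
| Frozen codes | $\Theta(\log K)$, even with unlimited slots | Theorems 3.1, 4.1 |
| One-slot selection | $\Theta(1+\kappa K/n)$ with refitting, for $\kappa\le K^{0.01}$ | Theorem 3.1, Propositions 5.2, 5.3 |
| Tie-breaking | At most 18 | Theorem 6.1 |

Ties can change which features a path finds. They cannot change the order of magnitude of its gain.

## 7. Conclusion

Greedy maximization of the one-slot utility approximates the $K$-slot gain on every square-integrable population. For competitors of index at most $K^{0.01}$, we have determined the approximation ratio up to constants. It has one term from frozen codes and one from cancellation between slots, and both occur in positive latent-ray models.

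Some questions remain. For unrestricted competitors, we locate the exponent in the cancellation term only between $\log_89$ and 2. The results are worst-case statements about gains, without a learned decoder bias, and the cascade uses highly coherent teachers. We make no claim about gradient training or pretrained models.

## A. Appendix roadmap

Section B discusses earlier work. Section C proves the guarantees, Theorems 3.1 and 6.1. Section D builds the cascade. Section E builds the cancellation examples and assembles Theorem 3.2. Section F records the scope of each claim.

## B. Related work

**Greedy dictionary learning.** The closest guarantee is due to Bhaskara & Tai (2019), who add atoms by maximizing a hard-thresholded correlation. They assume a per-sample bound $\Lambda$ on code energy relative to signal energy, and obtain an additive bound on squared error using more atoms and denser codes. Our index is an averaged relative of $\Lambda$. Our bound is multiplicative, charges the full sparsity penalty, and remains finite when the index is unbounded.

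They motivate the dependence on $\Lambda$ by a planar example with two cancelling atoms. There the signal direction is itself a good atom, so the example does not constrain a search over the whole sphere. Proposition 5.2 does, for the objective studied here. They also relate thresholded correlation to hypercontractive norms, a connection we use in Section E.

**Selection from a fixed set.** Krause & Cevher (2010) and Das & Kempe (2011) select atoms from a finite candidate set. The submodularity ratio of Das and Kempe is bounded below by sparse eigenvalues of that set, which vanish when the candidates fill the sphere. The $\kappa$-dependent bound for refitted paths follows the standard fully corrective argument (Shalev-Shwartz et al., 2010). DeVore & Temlyakov (1996) compare pure and orthogonal greedy approximation for one signal and a fixed dictionary.

**SAE optima.** Cui et al. (2026) study recovery under extreme sparsity, and O'Neill et al. (2025) study the amortization gap. Dorrell (2026) derives optimality conditions for the joint objective. The argument for part 1 of Theorem 4.1 is the known one-atom-per-ray observation (Bach et al., 2008; Dorrell, 2026). The new content of that theorem is the behavior of the greedy path.

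**Proof techniques.** Lemma C.1 is a Fejér-type inequality for halfspace projections (Motzkin & Schoenberg, 1954). Lemma C.2 uses dyadic blocks as in the Rademacher–Menshov theorem. A logarithmic loss also appears in Oswald's (1994) analysis of successive relaxation. The constant fourth moment in Section E is the design property of the 28 equiangular lines in $\mathbb R^7$ (Delsarte et al., 1977), and its tensorization is classical (Beckner, 1975). We prove each of these facts where it is used.

## C. Residual-path derivations

Write $\Psi(R,S)=\frac12\mathbb E\|R-S\|^2$. Its square root satisfies the triangle inequality.

**Lemma C.1 (One step against a reference).** *Let $R,S\in L^2$ and $\|v\|=1$. Put $a=(\langle v,R\rangle-\lambda)_+$ and $u=\mathcal U_\lambda(v;R)$. Then*

$$\Psi(R-av,S)\le\Psi(R,S)-u+2\sqrt{u\,\mathcal U^\star(S)} .$$

*Proof.* Since $a\langle v,R\rangle=a(a+\lambda)$,

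$$\|R-av-S\|^2=\|R-S\|^2-a^2+2a(\langle v,S\rangle-\lambda).$$

Bound the last bracket by its positive part, take expectations, and apply Cauchy–Schwarz. □

Sum this along any residual path with $S=x$. We get $0\le-G_n+2\sqrt{nG_n\,\mathcal U^\star(x)}$, and hence

$$G_n\le4n\,\mathcal U^\star(x).\tag{1}$$

Next take $S=R_{k-1}$ and use $2\sqrt{ut}-u\le t$. For $k'\ge k$ this gives

$$\Psi(R_{k'-1},R_{k-1})\le(k'-k)\,\mathcal U^\star(R_{k-1}).\tag{2}$$

**Lemma C.2 (Logarithmic displacement).** *Every greedy path satisfies $\Psi(R_j,x)\le3\log_2(j+1)\,G_j$.*

*Proof.* The case $j=0$ is trivial. Otherwise let $I=\lfloor\log_2(j+1)\rfloor$. For $0\le i<I$, let $g_i$ be the sum of $u_k$ over the block $2^i\le k<2^{i+1}$, and let $k_i$ minimize $u_k$ on that block. Set $k_I=j+1$.

Then $k_0=1$ and $k_{i+1}-k_i\le3\cdot2^i$. Greediness gives $\mathcal U^\star(R_{k_i-1})=u_{k_i}\le g_i/2^i$. By (2), $\Psi(R_{k_{i+1}-1},R_{k_i-1})\le3g_i$. All blocks lie in $\{1,\dots,j\}$, so

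$$\sqrt{\Psi(R_j,x)}\le\sum_{i<I}\sqrt{3g_i}\le\sqrt{3IG_j}.\qquad\square$$

**Lemma C.3 (Comparison at any residual).** *Under the assumptions of Theorem 3.1, every $R\in L^2$ satisfies*

$$\mathcal G(D,z)\le2\bar\kappa K\,\mathcal U^\star(R)+2\Psi(x,R).$$

*Proof.* Put $T=\langle R,Dz\rangle-\lambda\|z\|_1$, $y=\|Dz\|_{L^2}$ and $U=\mathcal U^\star(R)$. We first show that

$$\mathbb ET\le y\sqrt{2\bar\kappa KU}.\tag{3}$$

Let $b_k=(\langle d_k,R\rangle-\lambda)_+$, where $d_k$ are the columns of $D$. Then $\sum_k\mathbb Eb_k^2\le2KU$. Since $T\le\sum_kz_kb_k$, Cauchy–Schwarz gives (3) when $\bar\kappa=\kappa$.

For the case $\bar\kappa=4K$, let $b=\max_kb_k$. Then $\langle R,Dz\rangle\le(\lambda+b)\|z\|_1$, so

$$T\le\frac{b}{\lambda+b}\langle R,Dz\rangle\le\frac{b}{\lambda+b}\,\|PR\|\,\|Dz\|,$$

where $P$ projects onto the span of $D$. Take an orthonormal basis $(f_i)$ of this span, and define $e\ge0$ by $e^2=\sum_i(|\langle f_i,R\rangle|-\lambda)_+^2$. Then $\|PR\|\le\lambda\sqrt K+e$ and $\mathbb Ee^2\le4KU$. Hence $T\le(\sqrt K\,b+e)\|Dz\|$, and

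$$\|\sqrt K\,b+e\|_{L^2}\le(\sqrt K+\sqrt2)\sqrt{2KU}\le\sqrt{4K}\sqrt{2KU}.$$

This proves (3). Finally,

$$\mathcal G(D,z)=\mathbb ET+\mathbb E\langle x-R,Dz\rangle-\tfrac12y^2\le y\Big(\sqrt{2\bar\kappa KU}+\sqrt{2\Psi(x,R)}\Big)-\tfrac12y^2 .$$

Maximize over $y$ and use $(s+t)^2\le2s^2+2t^2$. □

### C.1. Proof of Theorem 3.1

For a greedy path, let $m=\min\{n,4K^2\}$. Some $j<m$ has $\mathcal U^\star(R_j)=u_{j+1}\le G_m/m$. Lemmas C.2 and C.3 give

$$\mathcal G(D,z)\le\Big(\frac{2\bar\kappa K}{m}+6\log_2m\Big)G_m .$$

Now $\bar\kappa K/m\le\bar\kappa K/n+1$ and $\log_2m\le2+2\log_2K$. Since $G_m\le G_n$ and $14+12\log_2K\le26\log_2K$, the first bound follows.

For a refitted path, keeping the old code and adding the one-slot code is feasible. Thus $\widehat G_{j+1}\ge\widehat G_j+\mathcal U^\star(R_j)$, and some $j<n$ has $\mathcal U^\star(R_j)\le\widehat G_n/n$.

Let $D_j=[v_1,\dots,v_j]$. An exact code $z^\star$ cannot be improved by rescaling, so $\langle x,D_jz^\star\rangle-\lambda\|z^\star\|_1=\|D_jz^\star\|^2$. Hence $\Psi(x,R_j)=\widehat G_j\le\widehat G_n$. Apply Lemma C.3. □

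### C.2. Proof of Theorem 6.1

Choose $j<n$ with $u_{j+1}\le G_n/n$. We interleave the paths and track $\Psi(R_k,R'_{k'})$, which is zero at $k=k'=0$. While $k'<n$, apply the first available rule below. Lemma C.1 bounds the change $\Delta$ in $\Psi$.

1. If $k=j$, advance $k'$. Since $2\sqrt{ut}\le u/2+2t$,
$$\Delta\le-\tfrac12u'_{k'+1}+2\,\mathcal U^\star(R_j)\le-\tfrac12u'_{k'+1}+\frac{2G_n}{\gamma n}.$$
2. If $u'_{k'+1}\ge16\,\mathcal U^\star(R_k)$, advance $k'$. Then $\Delta\le-\frac12u'_{k'+1}$.
3. Otherwise advance $k$. Here $\mathcal U^\star(R'_{k'})\le u'_{k'+1}/\gamma\le16u_{k+1}/\gamma^2$, so $\Delta\le(8/\gamma-1)u_{k+1}$.

The process ends after $n$ primed steps and at most $j$ unprimed steps. The final value of $\Psi$ is nonnegative, so

$$0\le-\tfrac12G'_n+\frac2\gamma G_n+\Big(\frac8\gamma-1\Big)G_n .\qquad\square$$

## D. Absorption cascade details

Take the complete 64-ary tree of depth $L$. Give each internal node $\nu$ a 32-dimensional space $E_\nu$ with an orthonormal basis. These spaces are orthogonal to each other and to a unit vector $e_0$. Label the 64 children $\nu'$ of $\nu$ by the 64 signed basis vectors $\epsilon_{\nu'}$ of $E_\nu$. Let $V_\nu$ be the sum of the spaces of $\nu$ and its internal descendants, with $V_\nu=\{0\}$ at a leaf.

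Let $\omega$ be a uniform leaf. For $\nu$ on the path from the root to $\omega$, let $\theta_\nu\in V_\nu$ be the sum of the labels on that path strictly below $\nu$. Define

$$\beta=\sqrt{(A^2-1)/L},\qquad x=e_0+\beta\,\theta_{\rm root},\qquad w_\omega=x/A .$$

The $w_\omega$ are distinct unit vectors. Put $\tau=\sqrt{1+\beta^2}$, and define unit vectors down the tree by

$$v_{\rm root}=e_0,\qquad v_{\nu'}=(v_\nu+\beta\epsilon_{\nu'})/\tau .$$

For a test vector $v$, write $t_{\nu'}=\langle v,\epsilon_{\nu'}\rangle$ and $h_\nu=\|P_{V_\nu}v\|^2$. Conditioning on $\nu$ means conditioning on the path to $\omega$ passing through $\nu$.

**Lemma D.1 (Subtree moments).** *For every node $\nu$ and real $t$,*

$$\mathbb E\big[(t+\langle v,\theta_\nu\rangle)^4\mid\nu\big]\le\big(t^2+h_\nu/\sqrt2\big)^2 .$$

*Proof.* If $Z$ is centered and $\sigma=\|Z\|_{L^4}$, then

$$\mathbb E(t+Z)^4\le t^4+6t^2\sigma^2+4|t|\sigma^3+\sigma^4\le t^4+8t^2\sigma^2+3\sigma^4\le(t^2+4\sigma^2)^2 .$$

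Given $\nu$, the variable $\langle v,\theta_\nu\rangle$ is centered. It therefore suffices to show that its conditional $L^4$ norm $\sigma_\nu$ satisfies $\sigma_\nu^2\le\sqrt2\,h_\nu/8$.

This is trivial at a leaf. Suppose the lemma holds for the children $\nu'$ of $\nu$. Using $\sum_{\nu'}t_{\nu'}^4\le2\|P_{E_\nu}v\|^4$ and the triangle inequality,

$$\sigma_\nu^2\le\frac18\Big(\sum_{\nu'}\big(t_{\nu'}^2+h_{\nu'}/\sqrt2\big)^2\Big)^{1/2}\le\frac18\Big(\sqrt2\,\|P_{E_\nu}v\|^2+\frac1{\sqrt2}\sum_{\nu'}h_{\nu'}\Big)\le\frac{\sqrt2}8h_\nu .\qquad\square$$

Let $0\le\ell<L$, and let $\mathcal C$ be a set of nodes of depth $\ell+1$. Let $\nu,\nu'$ be the nodes of depths $\ell,\ell+1$ on the path to $\omega$. The residual is *in state $(\ell,\mathcal C)$* if

$$R=\begin{cases}\tau v_{\nu'}+\beta\theta_{\nu'}=v_\nu+\beta\theta_\nu,&\nu'\notin\mathcal C,\\ v_{\nu'}+\beta\theta_{\nu'},&\nu'\in\mathcal C.\end{cases}$$

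**Lemma D.2 (Exact maximizers).** *Suppose $R$ is in state $(\ell,\mathcal C)$ and $\mathcal C$ is not the whole level. The maximizers of $\mathcal U_1(\cdot\,;R)$ are exactly the vectors $v_\mu$ with $\mu\notin\mathcal C$ of depth $\ell+1$. The gate of such a $v_\mu$ is $(\tau-1)\mathbf 1\{\nu'=\mu\}$.*

*Proof.* Fix a unit vector $v$. Let $s$ be the norm of its projection onto the sum of the spaces $V_\nu$ of depth $\ell$. Each basis vector occurs with both signs, so

$$s^2=\sum_{\mu}\big((t_\mu)_+^2+h_\mu\big),\tag{4}$$

where $\mu$ ranges over depth $\ell+1$. Each $v_\nu$ of depth $\ell$ is orthogonal to that sum of spaces, so $\langle v,v_\nu\rangle\le\sqrt{1-s^2}$.

In both cases of the state, $R=\eta(v_\nu+\beta\epsilon_{\nu'})+\beta\theta_{\nu'}$ with $\eta\in\{1,1/\tau\}$. Therefore

$$\langle v,R\rangle\le\sqrt{1-s^2}+\beta Y,\qquad Y:=(t_{\nu'})_++\langle v,\theta_{\nu'}\rangle .\tag{5}$$

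If $s=0$, the utility is zero. Otherwise Cauchy–Schwarz gives $\langle v,R\rangle-1\le f(|Y|/s)$, where $f(w)=\sqrt{1+\beta^2w^2}-1$.

The function $wf'(w)/f(w)=1+(1+\beta^2w^2)^{-1/2}$ decreases for $w>0$, so $\log f$ is concave in $\log w$. Its tangent at $w=1$ gives

$$f(w)\le(\tau-1)\,w^{p/2},\qquad p:=2+2/\tau\in(2,4).$$

By Jensen's inequality, Lemma D.1 and (4),

$$\mathbb E|Y|^p\le64^{-\ell-1}\sum_\mu\big((t_\mu)_+^2+h_\mu/\sqrt2\big)^{p/2}\le64^{-\ell-1}s^p .\tag{6}$$

Hence $\mathcal U_1(v;R)\le\frac12(\tau-1)^2\,64^{-\ell-1}$.

Since $p>2$, equality in the last step of (6) requires that all $h_\mu$ vanish and that exactly one $t_\mu$ be positive. For such a $v$, we have $Y=0$ on $\{\nu'\ne\mu\}$, so the gate vanishes there by (5). On $\{\nu'=\mu\}$, the projection $\langle v,R\rangle$ equals $\langle v,v_\mu\rangle\le1$ if $\mu\in\mathcal C$, and $\tau\langle v,v_\mu\rangle$ otherwise. So the bound can be attained only if $\mu\notin\mathcal C$ and $v=v_\mu$.

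Conversely, each such $v_\mu$ has the form just described. The same computation gives the stated gate, which attains the bound. □

### D.1. Proof of Theorem 4.1

*Part 1.* On any sample, put $t=\|Dz\|\le\|z\|_1$. The gain is at most $At-t^2/2-t\le\frac12(A-1)^2$. Equality requires $Dz=(A-1)w_\omega$ and $\|z\|_1=\|Dz\|$, so every active column equals $w_\omega$. A dictionary attaining the bound must therefore contain all $K$ teachers.

Let $\delta<1$ be the largest inner product between distinct teachers. The gates

$$z_i=\frac{A-1}{A(1-\delta)}\big(\langle w_i,x\rangle-A\delta\big)_+=(A-1)\mathbf 1\{\omega=i\}$$

attain the bound and have index 1.

*Part 2.* The initial residual is in state $(0,\varnothing)$. By Lemma D.2, each greedy step adds one node to $\mathcal C$. A completed level is state $(\ell+1,\varnothing)$, except that after the last level the residual is the unit vector $v_\omega$ and all utilities vanish.

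The path has then used $64+\dots+64^L<2K$ directions. Each level contributes $\frac12(\tau-1)^2$, and $\tau-1\le\beta^2/2$. Thus $G_n\le(A^2-1)^2/(8L)$, which is the stated bound.

*Part 3.* We have $\langle e_0,x\rangle=1$, and $|\langle\epsilon_\mu,x\rangle|\le\beta$ for every non-root node $\mu$ and every sample. Since $(1+\tau+\beta^2)/\tau=1+\tau$, induction down the tree gives $|\langle v_\mu,x\rangle|\le1+\tau$. If $A^2\le L+1$, then $\tau\le\sqrt2$. Divide by $A$. □

## E. Cancellation details

Let $s_1,\dots,s_8\in\mathbb R^7$ be the unit vertices of a regular simplex. They have pairwise inner products $-1/7$ and satisfy $\sum_is_i=0$ and $\sum_is_is_i^\top=\frac87I$.

Fix $N\ge0$ and $M\ge1$. Independently choose $J$ uniformly from $[M]$ and uniform pairs $T_1,\dots,T_N\subset[8]$. With $(e_j)$ the standard basis of $\mathbb R^M$, define

$$r_\ell=\tfrac76\sum_{i\in T_\ell}s_i,\qquad r=e_J\otimes r_1\otimes\dots\otimes r_N,\qquad w_k=e_{k_0}\otimes s_{k_1}\otimes\dots\otimes s_{k_N}.$$

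The support $S=\{J\}\times T_1\times\dots\times T_N$ has $2^N$ elements, and

$$r=(7/6)^N\sum_{k\in S}w_k,\qquad\|r\|^2=(7/3)^N .$$

The product $\langle s_i,r_\ell\rangle$ is $1$ for $i\in T_\ell$ and $-1/3$ otherwise. Writing $I(k)=\{\ell\in[N]:k_\ell\notin T_\ell\}$, we get

$$\langle w_k,r\rangle=\mathbf 1\{k_0=J\}\,(-1/3)^{|I(k)|}.\tag{7}$$

**Lemma E.1 (Fourth moments).** *For every $v$, $\mathbb E\langle v,r\rangle^4\le M^{-1}(7/27)^N\|v\|^4$.*

*Proof.* For $v\in\mathbb R^7$, put $t_i=\langle v,s_i\rangle$. Since $\sum_it_i=0$,

$$2\sum_{i<j}(t_i+t_j)^4=\sum_{i,j}(t_i+t_j)^4-16\sum_it_i^4=6\Big(\sum_it_i^2\Big)^2 .$$

Hence $\mathbb E\langle v,r_1\rangle^4=(\frac76)^4\cdot\frac3{28}\cdot(\frac87)^2\|v\|^4=\frac7{27}\|v\|^4$. For $v\in\mathbb R^M$, we have $\mathbb E\langle v,e_J\rangle^4\le\|v\|^4/M$.

It remains to show that these constants multiply. Let independent vectors $y,y'$ have constants $m,m'$, and let $V$ be a matrix with columns $V_j$. Conditioning on $y$ and applying the triangle inequality in $L^2$,

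$$\mathbb E(y^\top Vy')^4\le m'\,\mathbb E\Big(\sum_j\langle V_j,y\rangle^2\Big)^2\le mm'\Big(\sum_j\|V_j\|^2\Big)^2 .\qquad\square$$

### E.1. Proof of Theorem 5.1

Take $M=1$ and $x=Ar$, so that $\mathcal E=\frac12A^2(7/3)^N$. By (7), the one-ReLU gates

$$z_k=(A-1)(7/6)^N\big(2\langle w_k,x\rangle/A-1\big)_+$$

equal $(A-1)(7/6)^N\mathbf 1\{k\in S\}$. With the teacher decoder, $Dz=(A-1)r$ and $\|z\|_1=(A-1)\|r\|^2$. The gain is $\frac12(A-1)^2\|r\|^2=(1-1/A)^2\mathcal E$.

Since $(t-1)_+\le t^2/4$ for all real $t$, Lemma E.1 gives

$$\mathcal U^\star(x)\le\frac{A^4}{32}\Big(\frac7{27}\Big)^N=\frac{A^2\mathcal E}{16\cdot9^N}.$$

The bound on residual paths follows from (1). □

### E.2. Proof of Proposition 5.2

**Population.** Let $x=\xi r$, with $\xi$ independent of $r$. The amplitude $\xi$ has density $a^{-5}$ on $[1,A_N]$, where $A_N=2\cdot3^{N/24}$, and its remaining mass is at zero. For $t>0$,

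$$\mathbb E(\xi t-1)_+^2=t^4\int_t^{A_Nt}(y-1)_+^2\,y^{-5}\,dy .\tag{8}$$

The integral is always at most $1/12$. If $3^{-N/24}\le t\le1$, its range contains $[1,2]$, so it is at least $5/192$. Lemma E.1 now gives

$$\mathcal U^\star(x)\le\frac{(7/27)^N}{24M}.\tag{9}$$

**Code energy.** Let $D$ consist of the $2M8^N$ vectors $\pm w_k$, and put $b=(D^\top x-\mathbf 1)_+$. For each $I\subseteq[N]$, there are $2^N3^{|I|}$ indices $k$ with $k_0=J$ and $I(k)=I$. By (7),

$$B_N:=\mathbb E\|b\|_2^2=2^N\sum_j\binom Nj3^j\,\mathbb E(\xi3^{-j}-1)_+^2 .$$

The weights $\binom Nj27^{-j}$ sum to $(28/27)^N$ and are proportional to the $\mathrm{Binomial}(N,1/28)$ law. By Markov's inequality, the indices $j\le N/24$ carry at least $1/7$ of their mass. So (8) yields

$$c\,(56/27)^N\le B_N\le\tfrac1{12}(56/27)^N .\tag{10}$$

**Reconstruction energy.** The simplex vertices sum to zero. Hence the sum of $w_k$ over $k_0=J$ and $I(k)=I$ is $(-1)^{|I|}(6/7)^Nr$. Of the columns $\pm w_k$, only $(-1)^{|I|}w_k$ can fire. Therefore

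$$Db=(6/7)^N\,\Sigma_N(\xi)\,r,\qquad\Sigma_N(a):=\sum_j\binom Nj(a3^{-j}-1)_+ ,$$

and $\mathbb E\|Db\|^2=(12/7)^N\,\mathbb E\,\Sigma_N(\xi)^2$.

**Index.** Put $\kappa_N=B_N/\mathbb E\|Db\|^2$, which does not depend on $M$. We need three facts.

- We have $\kappa_0=1$, since at most one slot fires when $N=0$.
- We have $\kappa_{N+1}\le C\kappa_N$. This follows from (10), because $\int_1^{A_N}\Sigma_N(a)^2a^{-5}\,da$ is nondecreasing in $N$.
- We have $\kappa_N\ge c\,8^{N/100}$. Indeed, $(t-1)_+\le t^3$ for $t\ge0$ gives $\Sigma_N(a)\le a^3(28/27)^N$, and $\mathbb E\xi^6\le2\cdot3^{N/12}$. With (10), this gives $\kappa_N\ge c\,(\frac98\,3^{-1/12})^N$. Finally, $\frac98\,3^{-1/12}>1.026>8^{1/100}$.

**Gain.** The code $z=\kappa_Nb$ defines a one-ReLU SAE of index $\kappa_N$. Since $\langle x,Db\rangle-\|b\|_1=\|b\|_2^2$, its gain is $\frac12\kappa_NB_N$. By (9) and (10),

$$\mathcal G(D,z)\ge c\,\kappa_N\,M8^N\,\mathcal U^\star(x).$$

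Also $\mathcal U^\star(x)>0$, because $B_N>0$.

**Parameters.** Let $N^\star$ be the largest integer with $2\cdot8^{N^\star}\le K$. Let $N\le N^\star$ be the largest nonnegative integer with $\kappa_N\le\kappa$. If $N<N^\star$, then $\kappa_N\ge\kappa_{N+1}/C>\kappa/C$. If $N=N^\star$, then $\kappa_N\ge cK^{0.01}\ge c\kappa$.

Take $M=\lfloor K/(2\cdot8^N)\rfloor$. Then $D$ has at most $K$ columns and $M8^N\ge K/4$, which proves the claim. □

### E.3. Proof of Proposition 5.3

Let $f_1,\dots,f_n$ be orthonormal and orthogonal to the ambient space of $y$. Put

$$\pi=\frac1{1+4n\,\mathcal U^\star(y)},\qquad\pi_0=4\pi\,\mathcal U^\star(y).$$

Let $x=y$ with probability $\pi$, and $x=2f_i$ with probability $\pi_0$ for each $i$.

Suppose the directions $f_i$ with $i\in I\subsetneq[n]$ have been selected. With or without refitting, the residual is $f_i$ on each selected event and is unchanged elsewhere. Selected events contribute no utility.

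Let $v$ be a unit vector and $v'$ its projection onto the space of $y$. If $v'\ne0$, then $\|v'\|\le1$ gives

$$(\langle v',y\rangle-1)_+\le\|v'\|\,\big(\langle v'/\|v'\|,y\rangle-1\big)_+ .$$

Using also $(2t-1)_+\le t_+^2$,

$$\mathcal U_1(v;R)\le\frac{\pi_0}2\Big(\sum_{i\notin I}\langle v,f_i\rangle_+^4+\tfrac12\|v'\|^2\Big)\le\frac{\pi_0}2 .$$

The value $\pi_0/2$ is attained exactly at the unselected $f_i$. By induction, the first $n$ steps select these directions and gain $n\pi_0/2=2n\pi\,\mathcal U^\star(y)$. □

### E.4. Proof of Theorem 3.2

The upper bounds are Theorem 3.1. For the lower bounds, it suffices to obtain each term separately.

The deterministic population $x=2e_1$ shows that $\rho,\widehat\rho\ge1$. For $K\ge64$, Theorem 4.1 with $A=2$ gives $\rho\ge\frac49\lfloor\log_{64}K\rfloor$. Hence $\rho\ge c\log K$ for all $K\ge2$ and $\kappa\ge1$.

Next apply Proposition 5.3 to the population of Proposition 5.2. Extend the competitor by the zero code on the decoy events. Its index is unchanged and its gain is multiplied by $\pi$. Thus $\rho,\widehat\rho\ge c\kappa K/n$ for $\kappa\le K^{0.01}$.

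Finally, Theorem 5.1 with $A=2$ and $N=\lfloor\log_8K\rfloor$ gives

$$\rho(K,n,\infty)\ge\frac{9^N}{4n}\ge\frac{K^{\log_89}}{36\,n}.\qquad\square$$

## F. Claim ledger

*Table 2. Scope of the results.*

| Topic | Proved | Not claimed |
|---|---|---|
| Approximation ratio | Order $\kappa K/n+\log K$ for $1\le\kappa\le K^{0.01}$, with the upper bound for all $\kappa$ | A matching lower bound for all $\kappa$ and $n$ |
| Absorption | Logarithmic loss on singleton-only data, with any number of slots | The same loss for incoherent teachers |
| Cancellation | An exponent between $\log_89$ and 2 | The exact exponent, or global optimality of the simplex teacher |
| Seeds | Greedy gains at equal length agree within a factor of 18 | Agreement of the selected features, or any statement about SGD |
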